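# Thresholds and Latent Recovery in Rounded Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounded kernel mixtures model a count as a continuous variable observed through fixed thresholds $a_1<a_2<\cdots$. Their theory has concerned the distribution of the count. We ask when the counts also reveal the latent density, and how quickly. Suppose that this density is a Gaussian mixture whose means and precisions lie in a known compact rectangle. With the precision mixed, it is identifiable if and only if $\sum_j(1+|a_j|)^{-2}=\infty$, so the default thresholds $a_j=j$ fail. With the precision known, the criterion is $\sum_j(1+|a_j|)^{-1}=\infty$. For all thresholds, a Dirichlet process posterior supported on the rectangle is minimax in $L_1$ up to a factor $\log n$. For location-scale mixtures with separated squared thresholds, the minimax risk decays polynomially if and only if $a_j=O(\sqrt j)$. If the thresholds are elicited to center the prior on a Poisson distribution, the risk is $n^{-1/4+o(1)}$ for known precision. For precisions ranging over $[\tau_-,\tau_+]$ it is $\exp\{-(\log n)^{\theta+o(1)}\}$, with $\theta=\exp\{-(\tau_+/\tau_--1)/2\}$. Centering on a negative binomial improves these rates to $n^{-1/2+o(1)}$ and to a polynomial rate. The location-scale identifiability criterion extends to multivariate counts.

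**Keywords:** Count data; Dirichlet process mixtures; Identifiability; Minimax rate; Müntz theorem; Rounded Gaussian distribution

## 1. INTRODUCTION

Rounding a continuous mixture is by now a standard way to build a nonparametric prior for counts. Canale and Dunson (2011) draw a latent variable $y^*$ from a Dirichlet process (DP) mixture of Gaussians with density $f$, and record $y=j$ when $a_j<y^*\le a_{j+1}$. They prove posterior consistency for the probability mass function $p$ of $y$ under a Kullback-Leibler support condition. Canale and Dunson (2015) and Norets and Pelenis (2022) obtain contraction rates for related mixed-scale models. In all of this work the target is the law of the observations.

The latent density is often of interest too. Counts may be coarsened measurements, as in the first simulation of Canale and Dunson (2011), where draws from a Gaussian mixture are rounded down. One may then want probabilities for a different grouping, or the dependence between latent variables. Infinitely many densities round to the same $p$, but this does not settle the matter, because the model permits only Gaussian mixtures. Does $p$ single out one of them? If so, how many counts are needed to find it?

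Neighboring literatures do not answer these questions. Without rounding, a Gaussian mixture density with compactly supported mixing measure is estimable at a nearly parametric rate (Ghosal and van der Vaart 2001). Attention there has gone to recovering the mixing measure from the density; see Teicher (1960), Le et al. (2026), and Nguyen and Nguyen (2026) for identifiability, and Nguyen et al. (2026) for rates. For grouped observations, McLachlan and Jones (1988) fit finite mixtures, and Kalavasis et al. (2026) study when a Gaussian mean can be learned from coarse data. We know of no identifiability criterion or minimax rate for an infinite location-scale mixture density observed through fixed thresholds.

We find that the growth of the thresholds decides the answer. This matters because thresholds are usually chosen for other reasons. Canale and Dunson (2011) take $a_j=j$, or calibrate the $a_j$ to center the prior on a guess for $p$. Kowal and Canale (2020) choose them through a transformation such as the square root. In our setting the posterior for $p$ contracts at a nearly parametric rate under every choice. The same choices make $f$ anything from unidentifiable to estimable at a nearly parametric rate.

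The identifiability criteria are of Müntz type, and their proofs follow the classical theory of exponential sums on a bounded interval (Clarkson and Erdős 1943; Luxemburg and Korevaar 1971; Borwein and Erdélyi 1995). The rates need quantitative versions of that theory. For location-scale mixtures the upper and lower bounds must involve the same constant, because that constant determines the exponent $\theta$ above. Section 2 treats univariate counts, Section 3 treats multivariate counts, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. UNIVARIATE ROUNDED GAUSSIAN MIXTURES

### 2.1 The latent density

Fix thresholds $-\infty=a_0<a_1<a_2<\cdots$ with $a_j\to\infty$. For a mixing measure $P$ on means and precisions, put

$$
f_P(x)=\int N(x;\mu,\tau^{-1})\,dP(\mu,\tau),\qquad p_P(j)=\int_{a_j}^{a_{j+1}}f_P(x)\,dx,\quad j=0,1,\ldots
$$

If $P$ is unrestricted, as under a normal-gamma base measure, the counts never determine $f_P$.

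**Lemma 1.** *For any thresholds, any $P$ on $\mathbb R\times(0,\infty)$ and any $\eta>0$, there is a mixing measure $Q$ with $p_Q=p_P$ and $\|f_Q-f_P\|_1>2-\eta$.*

From now on, therefore, mixing measures are arbitrary probability measures on a known rectangle

$$
K=[-M,M]\times[\tau_-,\tau_+],\qquad M>0,\quad 0<\tau_-\le\tau_+<\infty .
$$

We say that the scale is *free* if $\tau_-<\tau_+$ and *known* if $\tau_-=\tau_+=\tau$. The latent density is *identifiable* if $p_P=p_Q$ implies $f_P=f_Q$.

The prior $\Pi$ is $\mathrm{DP}(\alpha P_0)$. The base measure $P_0$ is supported on $K$ and has a density bounded away from zero there, with respect to length if the scale is known and area otherwise. Given an iid sample $y^n$ from $p_P$, the minimax risk and the worst-case posterior risk are

$$
R_n=\inf_{\hat f}\sup_P E_P\|\hat f-f_P\|_1,\qquad R_n^\Pi=\sup_P E_P\int\|f_Q-f_P\|_1\,\Pi(dQ\mid y^n).
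$$

Taking $\hat f$ to be the posterior mean shows that $R_n\le R_n^\Pi$.

### 2.2 Identifiability

Our lower bounds use perturbations of $P$ that are invisible at prescribed thresholds. The next lemma supplies them. Its constant $\Delta/2$ is the one that is matched from above in Theorem 3.

**Lemma 2.** *Let $0<s<\Delta/2$. There is $c=c(s,\Delta)>0$ with the following property. If a finite or countable set $\Lambda\subset(0,\infty)$ and a number $A>0$ satisfy*

$$
\frac1A+\sum_{\lambda\in\Lambda}\frac1{\lambda+A}\le s,
$$

*then there is a smooth function $h$, supported in $(0,\Delta)$, with $\|h\|_1+\|h'\|_1\le1$ and*

$$
\int h(t)e^{-\lambda t}dt=0\quad(\lambda\in\Lambda),\qquad \int h(t)\,dt\ge\frac c{\sqrt A}\prod_{\lambda\in\Lambda}\frac{\lambda}{\lambda+2A}.
$$

**Theorem 1.** *Let $r=2$ if the scale is free and $r=1$ if it is known. The latent density is identifiable if and only if*

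$$
\sum_{j\ge1}(1+|a_j|)^{-r}=\infty. \tag{1}
$$

Thus $a_j=j$ identifies location mixtures. It fails once the precision is mixed over an interval, however short. The thresholds $a_j=\sqrt j$ identify both classes.

### 2.3 Near-minimaxity of the posterior

Write $H^2(p,p')=\sum_j\{p(j)^{1/2}-p'(j)^{1/2}\}^2$. The count distribution is easy to estimate under any thresholds. The proof adapts ideas of Ghosal and van der Vaart (2001) and Walker (2004).

**Lemma 3.** *There are $c,C>0$, not depending on the thresholds, such that for $n\ge3$,*

$$
\sup_PE_P\,\Pi\{Q:H(p_Q,p_P)>Cn^{-1/2}\log n\mid y^n\}\le Ce^{-c\log^2n}.
$$

In the manner of Donoho and Liu (1991), the latent problem then reduces to the modulus of continuity

$$
\omega(\epsilon)=\sup\{\|f_P-f_Q\|_1:\ H(p_P,p_Q)\le\epsilon\}.
$$

**Theorem 2.** *There are $c,C,C'>0$, not depending on the thresholds, such that for $n\ge3$,*

$$
c\,\omega(n^{-1/2})\le R_n\le R_n^\Pi\le C\,\omega(n^{-1/2}\log n)\le C'R_n\log n.
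$$

*If (1) holds, then $R_n^\Pi\to0$. Otherwise $\inf_nR_n>0$.*

### 2.4 Rates of recovery

A sample of size $n$ reaches only thresholds with $a_j^2$ of order at most $\log n$. With free scale, the risk depends on how much of the series (1) these thresholds supply. Define

$$
A_s(T)=\sup\Big\{A>0:\sum_{j\ge1:\ a_j^2\le T}\frac1{a_j^2+A}\ge s\Big\},\qquad s_*=\frac{\tau_+-\tau_-}4,
$$

with $\sup\emptyset=0$.

**Theorem 3.** *Let the scale be free, and suppose that $\liminf_j(a_{j+1}^2-a_j^2)>0$. For every $0<s_1<s_*<s_2$ there are $c,C>0$ such that, for all large $n$,*

$$
c\exp\{-CA_{s_1}(C\log n)\}\le R_n\le R_n^\Pi\le C\exp\{-cA_{s_2}(c\log n)\}.
$$

**Corollary 1.** *Under the assumptions of Theorem 3, $R_n=O(n^{-c})$ for some $c>0$ if and only if $a_j=O(\sqrt j)$. The same holds for $R_n^\Pi$.*

With known scale and regularly shrinking cells, the logarithm of the risk can be found exactly.

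**Theorem 4.** *Let the scale be known, and let $a_{j+1}-a_j$ be regularly varying with index $\gamma-1$, where $1/2\le\gamma<1$. Let $k_n$ be the largest $k$ with*

$$
2(1-\gamma)k\log k+\tau a_k^2/2\le\log n .
$$

*Then $\log R_n\sim\log R_n^\Pi\sim-(1-\gamma)k_n\log k_n$.*

The first term in the definition of $k_n$ is the cost of interpolating between $k$ thresholds. The second is the cost of observing the last of them. For $a_j=\sqrt j$ the first dominates and $R_n=n^{-1/2+o(1)}$. For $a_j=j^\gamma$ with $1/2<\gamma<1$ the second dominates, and $-\log R_n$ has order $(\log n)^{1/(2\gamma)}\log\log n$.

### 2.5 Elicited thresholds

Let $q$ be a positive probability mass function and put $\bar q_j=\sum_{i\ge j}q(i)$. Following Canale and Dunson (2011), choose the thresholds so that the prior mean of $p$ is $q$. For our base measure this means

$$
\int_{a_j}^\infty f_{P_0}(x)\,dx=\bar q_j,\qquad j\ge1. \tag{2}
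$$

One family of guesses is the Conway-Maxwell-Poisson (CMP), $q(j)\propto\xi^j/(j!)^\nu$ with $\xi,\nu>0$ (Shmueli et al. 2005). It is Poisson for $\nu=1$ and under-dispersed for $\nu>1$.

**Corollary 2.** *Let the thresholds satisfy (2).*

*(a) The latent density is identifiable if and only if $\sum_{j\ge1}\{\log(1/\bar q_j)\}^{-r/2}=\infty$.*

*(b) Let $q$ be CMP. With known scale, $R_n$ and $R_n^\Pi$ are both $n^{-1/(2+2\nu)+o(1)}$. With free scale, both are*

$$
\exp\{-(\log n)^{\theta+o(1)}\},\qquad\theta=\exp\Big\{-\frac\nu2\Big(\frac{\tau_+}{\tau_-}-1\Big)\Big\}.
$$

*(c) Let $q$ be negative binomial. With known scale, both risks are $n^{-1/2+o(1)}$. With free scale, both are $O(n^{-c})$ for some $c>0$.*

Table 1 collects the main cases. With free scale, a Poisson guess gives $a_j^2\asymp j\log j$, so the series (1) only just diverges. This slow divergence produces the unusual rate.

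*Table 1: Recovery of the latent density for mixing measures on $K$.*

| Thresholds | Known scale | Free scale |
|---|---|---|
| $a_j=j$ | identifiable | not identifiable |
| Elicited, Poisson guess | $n^{-1/4+o(1)}$ | $\exp\{-(\log n)^{\theta+o(1)}\}$ with $\nu=1$ |
| Elicited, negative binomial guess | $n^{-1/2+o(1)}$ | polynomial |
| $a_j=\sqrt j$ | $n^{-1/2+o(1)}$ | polynomial |

## 3. MULTIVARIATE ROUNDED GAUSSIAN MIXTURES

Let a latent vector in $\mathbb R^d$ be rounded coordinatewise, with thresholds $a_{l,j}$ in coordinate $l$. Its density is a mixture of $N_d(\mu,\Sigma)$ kernels, where $\mu\in[-M,M]^d$ and the eigenvalues of $\Sigma^{-1}$ lie in $[\tau_-,\tau_+]$, with $\tau_-<\tau_+$.

**Theorem 5.** *The joint latent density is identifiable if and only if $\sum_{j\ge1}(1+|a_{l,j}|)^{-2}=\infty$ for every $l=1,\ldots,d$.*

Hence the condition that identifies the latent margins also identifies the entire latent dependence structure, including its copula.

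## 4. DISCUSSION

Thresholds that are equally good for estimating the count distribution can differ greatly in what they reveal about the latent variable. For location-scale mixtures on a rectangle, rounding to integers loses information that no sample size restores. Square-root thresholds permit polynomial rates. With elicited thresholds, the tail of the prior guess governs the rate, so a guess made only to center the prior has a lasting effect on latent inference.

The results assume that the counts really arise by rounding a mixture on $K$ at the stated thresholds. If the thresholds are only a modeling device, the latent density has meaning only relative to them. Lemma 1 shows that some restriction on the mixing measure is unavoidable. Our rates are worst-case over mixing measures, and particular ones may be easier. We have not determined the exponent of the polynomial rate in Corollary 1, and Theorem 5 comes without a rate.

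## APPENDIX

Positive constants $c,C$ may change from line to line. They never depend on $n$, $P$ or $Q$.

### Preliminaries

Let $\bar\Phi$ be the standard normal survival function. Put $t_0=\tau_-/2$ and $t_1=\tau_+/2$. For $G=P-Q$ define the entire function

$$
D(z)=\int\bar\Phi\{\sqrt\tau(z-\mu)\}\,dG(\mu,\tau).
$$

Then $D'=f_Q-f_P$, and $p_P=p_Q$ exactly when $D(a_j)=0$ for all $j\ge1$.

The identity $\bar\Phi(\zeta)=(2\pi)^{-1/2}e^{-\zeta^2/2}\int_0^\infty e^{-\zeta u-u^2/2}du$ gives, for $\operatorname{Re}z\ge0$,

$$
|D(z)|\le Ce^{C|z|}\max\{e^{-t_0\operatorname{Re}z^2},\,e^{-t_1\operatorname{Re}z^2}\}. \tag{3}
$$

On this half-plane the bound holds for any finite signed $G$ on a rectangle, with suitable $C$. Since $P-Q$ has total mass zero and $\bar\Phi(\zeta)=1-\bar\Phi(-\zeta)$, for $G=P-Q$ it holds for all $z$.

Write $H=H(p_P,p_Q)$. Cauchy-Schwarz, applied to $D(a_j)=\sum_{i\ge j}\{p_P(i)-p_Q(i)\}$, gives

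$$
|D(a_j)|\le H,\qquad |D(a_j)|\le CH\exp(-\tau_-a_j^2/4+C|a_j|). \tag{4}
$$

With known scale, write $\varphi=N(\cdot\,;0,\tau^{-1})$ and $W(u)=G((u,M])$. Integration by parts gives

$$
D=\varphi L,\qquad L(z)=\int_{-M}^Me^{\tau zu-\tau u^2/2}W(u)\,du,\qquad|W|\le1. \tag{5}
$$

We next turn a function $h$ from Lemma 2 into a pair $P,Q$.

With free scale, take $\Delta=t_1-t_0=2s_*$. Place $G=-W'(t)\,dt$ on the segment $\mu=0$, $\tau=2t$, where $W(t)=-2c\sqrt{\pi t}\,h(t-t_0)$. Integration by parts gives

$$
D(x)=c\,xe^{-t_0x^2}\int h(t)e^{-tx^2}dt. \tag{6}
$$

With known scale, take $\Delta=2M$ and $x_0=a_1-1$. Let $G=-W'(u)\,du$, where $W(u)=ce^{\tau u^2/2-\tau x_0u}h(M-u)$. Then

$$
L(x)=c\,e^{\tau(x-x_0)M}\int h(t)e^{-\tau(x-x_0)t}dt. \tag{7}
$$

In both cases $G$ has total mass zero. For a small fixed $c$, its positive and negative parts have mass at most $1/2$. Adding the remaining mass at $(0,\tau_-)$ gives probability measures with $P-Q=G$. With known scale they satisfy $f_P,f_Q\ge\varphi/2$.

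### Proofs

*Proof of Lemma 1.* Let $0<\delta<1/4$ and $p=p_P$. Note that $f_P(x)\ge c_Pe^{-C_Px^2}$ for constants depending on $P$. Hence, for each $j$, a sufficiently narrow normal density $\psi_j$ centered inside cell $j$ has two properties. It satisfies $\psi_j\le\delta f_P$ outside that cell. It also gives mass at least $1-\delta$ to an interval whose $f_P$-probability is at most $\delta2^{-j-1}$.

Let $k_j(i)$ be the mass of cell $i$ under $\psi_j$, and set $S_{ij}=p(j)k_j(i)/p(i)$. The diagonal entries lie in $[1-\delta,1]$, and the off-diagonal entries of each row sum to at most $\delta$. So $\|S-I\|\le2\delta$ on $\ell_\infty$, and $u=S^{-1}\mathbf 1$ has positive entries. The mixture $f_Q=\sum_jp(j)u_j\psi_j$ has cell probabilities $p$, and in particular total mass one. The union of the chosen intervals shows that $\|f_Q-f_P\|_1\ge2(1-2\delta)$. Take $\delta<\eta/4$. $\square$

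*Proof of Lemma 2.* We begin with a Bernstein-type inequality, of a kind familiar for model spaces (see Dyakonov 2002). Let $g$ be a real combination of finitely many $e^{-\beta_it}$, with distinct $\beta_i>0$, and let $\hat g$ be its Laplace transform. Put $B(w)=\prod_i(w-\beta_i)/(w+\beta_i)$. Then $B(w)\hat g(-w)$ is the Laplace transform of another real combination $\tilde g$ of the same exponentials.

By Plancherel's theorem, $\int_0^\infty tg^2\,dt=-(2\pi)^{-1}\int\hat g'(iy)\hat g(-iy)\,dy$. Apply the same formula to $\tilde g$, and use $B(w)B(-w)=1$. This gives

$$
\int_0^\infty t(g^2+\tilde g^2)\,dt=\frac1{2\pi}\int|\hat g(iy)|^2\sum_i\frac{2\beta_i}{\beta_i^2+y^2}\,dy\le2\sum_i\beta_i^{-1}\int_0^\infty g^2\,dt. \tag{8}
$$

Let $\ell=s+\Delta/2$, so that $2s<\ell<\Delta$. For a finite sum $u(t)=1-\sum_\lambda c_\lambda e^{-\lambda t}$, take $g=e^{-At}u$. Its exponents satisfy $\sum_i\beta_i^{-1}\le s$. By (8) and Markov's inequality,

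$$
\int_0^\ell u^2\ge\int_0^\ell g^2\ge\Big(1-\frac{2s}\ell\Big)\int_0^\infty g^2\ge\Big(1-\frac{2s}\ell\Big)\frac1{2A}\prod_{\lambda\in\Lambda}\Big(\frac\lambda{\lambda+2A}\Big)^2 .
$$

The last step is the classical Gram determinant formula for the distance in $L_2(0,\infty)$ from $e^{-At}$ to the span of the $e^{-(\lambda+A)t}$.

In $L_2(0,\ell)$, let $h_0$ be the normalized component of the constant $1$ orthogonal to all the $e^{-\lambda t}$. Then $\int h_0$ is the distance from $1$ to their span, which we have just bounded below. Convolve $h_0$ with a fixed smooth probability density supported in $(0,\Delta-\ell)$, and multiply by a small constant. The result is the required $h$. $\square$

*Proof of Theorem 1.* Suppose that (1) holds and $p_P=p_Q$. With free scale, (3) shows that

$$
E(w)=D(\sqrt w)\exp(t_0w-C_1\sqrt w) \tag{9}
$$

is bounded and analytic on $\operatorname{Re}w>0$ if $C_1$ is large. It vanishes at $a_j^2$ whenever $a_j>0$. The zeros $w_j$ of a nonzero bounded analytic function on this half-plane satisfy the Blaschke condition $\sum_j\operatorname{Re}w_j/(1+|w_j|^2)<\infty$. Hence $D\equiv0$. With known scale, apply the same condition to $e^{-\tau Mz}L(z)$.

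Suppose that (1) fails. Take $\Lambda=\{a_j^2\}\setminus\{0\}$ with free scale, and $\Lambda=\{\tau(a_j-x_0)\}$ with known scale. Then $\sum_{\lambda\in\Lambda}1/\lambda<\infty$, so Lemma 2 applies for large $A$ and gives $\int h>0$. The pairs in (6) and (7) have $D(a_j)=0$ for every $j$. They have $D'(0)\ne0$ and $D(x_0)\ne0$, respectively, so $f_P\ne f_Q$. $\square$

*Proof of Lemma 3.* It suffices to consider large $n$.

*Approximation.* By Carathéodory's theorem, there is $P'$ on $K$ with at most $k+2$ atoms such that $f_P-f_{P'}$ vanishes to order $k+1$ at zero. Both densities are entire and bounded by $Ce^{C|z|^2}$. Schwarz's lemma gives $|f_P-f_{P'}|\le C2^{-k}e^{CX^2}$ on $[-X,X]$. Take $X^2$ and then $k$ to be large multiples of $\log n$. Together with the Gaussian tails, this gives $\|f_P-f_{P'}\|_1\le n^{-3}$, with $m\le C\log n$ atoms.

The kernel is Lipschitz from $K$ to $L_1$. Discretizing the atoms and weights therefore partitions the model into at most $e^{C\log^2n}$ sets of $L_1$-diameter at most $n^{-2}$.

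Now use the stick-breaking representation of the DP (Sethuraman 1994). Require the first $m$ atoms and stick proportions to lie within $n^{-3}$ of those of $P'$, whose last proportion is one. This event has probability at least $(cn^{-C})^m$, and on it $\|f_Q-f_{P'}\|_1\le Cmn^{-3}$. So $\mathcal B=\{Q:\|f_Q-f_P\|_1\le n^{-2}\}$ has $\Pi(\mathcal B)\ge e^{-C\log^2n}$.

*Denominator.* Uniformly, $f_P\le Ce^{-cx^2}$ and $f_P/f_Q\le Ce^{Cx^2}$. Hence $\int f_P(f_P/f_Q)^{2\delta}\le C$ for a fixed $\delta\in(0,1)$. By Jensen's inequality within cells and then Cauchy-Schwarz,

$$
\sum_jp_P\Big(\frac{p_P}{p_Q}\Big)^\delta\le\int f_P\Big(\frac{f_P}{f_Q}\Big)^\delta\le1+\int_{f_P>f_Q}f_P\Big(\frac{f_P}{f_Q}\Big)^\delta\Big(1-\frac{f_Q}{f_P}\Big)\le1+C\|f_P-f_Q\|_1^{1/2}.
$$

Put $Z_S=\int_S\prod_i(p_Q/p_P)(y_i)\,\Pi(dQ)$. Jensen's inequality gives $E_P\{Z_{\mathcal B}/\Pi(\mathcal B)\}^{-\delta}\le(1+C/n)^n\le C$. Thus the denominator of the posterior is at least $e^{-C\log^2n}$, except with probability $Ce^{-\delta\log^2n}$.

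*Numerator.* Let $S$ be the part of one partition set on which $H(p_Q,p_P)>\epsilon$. Every mixture $\bar p$ of members of $S$ has $\sum_j(p_P\bar p)^{1/2}\le1-\epsilon^2/2+1/n$. The predictive distributions under $\Pi$ restricted to $S$ are such mixtures. Successive conditioning gives $E_PZ_S^{1/2}\le e^{1-n\epsilon^2/2}$.

Bound the posterior probability by its square root, and sum over the sets $S$. Its expectation is at most $Ce^{-\delta\log^2n}+\exp(C\log^2n-n\epsilon^2/2)$. Take $\epsilon$ to be a large multiple of $n^{-1/2}\log n$. $\square$

*Proof of Theorem 2.* Given $P,Q$ and $u\ge1$, put $P_\pm=(P+Q)/2\pm(P-Q)/(2u)$. The latent $L_1$ distance is divided by $u$, while

$$
H^2(p_{P_+},p_{P_-})\le u^{-2}\sum_j\frac{(p_P-p_Q)^2}{p_P+p_Q}\le2u^{-2}H^2(p_P,p_Q).
$$

Therefore $\omega(t\epsilon)\le\sqrt2\,t\,\omega(\epsilon)$ for $t\ge1$. In particular, $\omega(\epsilon)\ge c\epsilon$ for $\epsilon\le1$.

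If $H\le n^{-1/2}$, the two sample distributions have Hellinger affinity at least $1/2$. Le Cam's two-point bound then gives $R_n\ge c\,\omega(n^{-1/2})$. Lemma 3 gives $R_n^\Pi\le\omega(Cn^{-1/2}\log n)+Ce^{-c\log^2n}$. The two properties of $\omega$ now yield the displayed chain.

Probability measures on $K$ form a weakly compact set, and $P\mapsto f_P$ is continuous into $L_1$. So identifiability implies $\omega(\epsilon)\to0$ as $\epsilon\to0$. Without identifiability, $\omega(0)>0$. Theorem 1 completes the proof. $\square$

*Proof of Theorem 3.* Let $J(T)=\#\{j\ge1:a_j^2\le T\}$. Separation gives $J(T)\le C(1+T)$, and hence $A_s(T)\le J(T)/s\le C(1+T)$. Put $\Delta=t_1-t_0=2s_*$. By Theorem 2 it suffices to bound $\omega$.

*Lower bound.* Let $T=C\log n$, and let $\Lambda$ consist of the distinct nonzero values $a_j^2\le T$. Apply Lemma 2 with

$$
s=(s_1+s_*)/2,\qquad A=\max\{A_{s_1}(T),\,2/(s_*-s_1),\,1\}.
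$$

The $i$th smallest element of $\Lambda$ is at least $ci$, so

$$
\sum_{\lambda\in\Lambda}\log\Big(1+\frac{2A}\lambda\Big)\le\sum_{i\le CA}\log\Big(1+\frac{2A}{ci}\Big)+\sum_{\lambda>A}\frac{4A}{\lambda+A}\le CA .
$$

The pair in (6) thus has $|D'(0)|\ge ce^{-CA}$. Since $D'$ has a uniformly bounded derivative, $\|f_P-f_Q\|_1\ge c|D'(0)|^2\ge ce^{-CA}$.

For large $n$, the function $D$ vanishes at every threshold not exceeding $\sqrt T$. Consequently

$$
H^2\le\sum_j|p_P(j)-p_Q(j)|\le2\int_{\sqrt T}^\infty(f_P+f_Q)\le1/n,
$$

provided that the constant in $T$ is large. This proves the lower bound.

*Upper bound, step 1: interpolation.* Let $H(p_P,p_Q)\le\epsilon$ and $D\not\equiv0$. Put $T=c_0\log(1/\epsilon)$, with $c_0$ small, and $A=A_{s_2}(T)$. We show that $\|f_P-f_Q\|_1\le Ce^{-cA}$. This is trivial for bounded $A$, so we may assume that $A$, and hence $T$, exceeds any required constant.

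Discard a fixed finite number of thresholds, so that the rest are positive and their squares are at least $d_0>0$ apart. Let $\lambda_1<\cdots<\lambda_k$ be the remaining squares not exceeding $T$. Set $B(w)=\prod_i(\lambda_i-w)/(\lambda_i+w)$, and let $B_j$ omit the $j$th factor. Then

$$
\frac1{|B_j(\lambda_j)|}\le\frac{(2T/d_0)^{k-1}}{(j-1)!\,(k-j)!}\le\frac{(4T/d_0)^{k-1}}{(k-1)!}\le e^{4T/d_0}.
$$

By (4), the function $E$ in (9) has $|E(\lambda_j)|\le\epsilon e^{t_0T}$. For small $c_0$, the interpolant $I=\sum_jE(\lambda_j)B_j/B_j(\lambda_j)$ is therefore bounded by $C\epsilon^{1/2}$ on the right half-plane. The bounded function $E-I$ vanishes at every $\lambda_j$. Thus

$$
|E(w)|\le C|B(w)|+C\epsilon^{1/2},\qquad\operatorname{Re}w\ge0. \tag{10}
$$

*Step 2: extra decay in a sector.* Let $\eta=s_2-s_*$ and $0<\delta\le1/4$. For $\lambda\ge2\delta^2A$ we have $\lambda/(\lambda+\delta A)^2\ge1/(\lambda+A)$. Hence, for small $\delta$ and large $A$,

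$$
\sum_i\frac{\lambda_i}{(\lambda_i+\delta A)^2}\ge s_2-\frac{C+J(2\delta^2A)}A\ge s_*+\frac\eta2 .
$$

Each factor of $B$ has squared modulus $1-4\lambda\operatorname{Re}w/|\lambda+w|^2$. It follows that

$$
|B(w)|\le e^{-(\Delta+\eta)\operatorname{Re}w}\qquad\text{for }|w|\le\delta A,\ \operatorname{Re}w\ge0.
$$

Since $A\le CT$, reducing $\delta$ also ensures $\epsilon^{1/2}\le e^{-(\Delta+\eta)\delta A}$. With $\rho=(\delta A)^{1/2}$, (9) and (10) give

$$
|D(z)|\le Ce^{C\rho}e^{-(t_1+\eta)\operatorname{Re}z^2},\qquad|z|\le\rho,\quad|\arg z|\le\pi/4. \tag{11}
$$

So $D$ decays in this sector faster than (3) allows it to grow in the adjacent sectors. We use this to show that $D$ is small near the origin.

*Step 3: propagation to a disc.* For a large constant $C_2$, define the subharmonic function

$$
v(z)=\rho^{-2}\{\log|D(\rho z)|-C_2(1+\rho)\}+(t_1+\eta/2)\operatorname{Re}z^2,\qquad|z|\le1.
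$$

By (3) and (11), $v\le-(\eta/2)|\operatorname{Re}z^2|$ on the right half-disc. By (3), $v\le C|z|^2$ on the whole disc.

In particular, $v\le0$ on the half-disc, and $v\le-\eta/4$ on the arc $|z|=1$, $|\arg z|\le\pi/6$. The harmonic measure of that arc in the half-disc is at least $c\operatorname{Re}z$ for $|z|\le1/2$. This follows by odd reflection, since the difference of Poisson kernels at $\zeta$ and $-\bar\zeta$ is

$$
\frac{4(1-|z|^2)\operatorname{Re}z\operatorname{Re}\zeta}{|z-\zeta|^2|z+\bar\zeta|^2}.
$$

On a circle $|z|=\beta\le1/2$ we therefore have $v\le C\beta^2-c_1(\operatorname{Re}z)_+$, with $c_1>0$. The Poisson kernel of that circle is at least $1/3$ for $|z|\le\beta/2$. There,

$$
\log|D(\rho z)|\le C_2(1+\rho)+\rho^2\{C\beta^2-c_1\beta/(3\pi)\}.
$$

Fix $\beta$ small enough that the last bracket is negative. Then $|D|\le Ce^{-c\rho^2}$ on $|z|\le\beta\rho/2$. Cauchy's estimate gives the same bound for $D'$ on $[-\beta\rho/4,\beta\rho/4]$. Outside that interval both densities have mass at most $Ce^{-c\rho^2}$. Hence $\|f_P-f_Q\|_1\le Ce^{-cA}$. Take $\epsilon=n^{-1/2}\log n$. $\square$

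*Proof of Corollary 1.* If $a_j^2\le Cj$, the sum defining $A_s(T)$ is at least $C^{-1}\log\{T/(C+A)\}$. So $A_{s_2}(T)\ge cT$ for large $T$, and the upper bound in Theorem 3 is polynomial. Conversely, polynomial decay of $R_n$ forces $A_{s_1}(T)\ge cT$ for large $T$. Then $J(T)\ge cT$, which gives $a_j^2=O(j)$. $\square$

*Proof of Theorem 4.* By Karamata's theorem, $a_j$ is regularly varying with index $\gamma$. Let $L_k$ be the Lagrange polynomial interpolating the function $L$ of (5) at $a_1,\ldots,a_k$. The Hermite-Genocchi formula for divided differences gives

$$
|L(z)-L_k(z)|\le\frac{C^k}{k!}\,e^{C(|z|+|a_k|)}\prod_{j\le k}|z-a_j|. \tag{12}
$$

*Upper bound.* Let $k=k_n$ and $H\le\epsilon=n^{-1/2}\log n$. Take $X=C(k\log k)^{1/2}$, so that every $f_P$ has mass at most $e^{-k\log k}$ outside $[-X,X]$.

Let $z$ be within distance one of this interval. Since $\gamma\ge1/2$, we have $|z-a_j|\le k^{\gamma+o(1)}$ for $j\le k$. Hence (12) is at most $\exp\{-(1-\gamma+o(1))k\log k\}$.

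The smallest gap among the nodes is $k^{\gamma-1+o(1)}$. Each Lagrange basis polynomial is therefore bounded at $z$ by

$$
\frac{(k^{1+o(1)})^{k-1}}{(j-1)!\,(k-j)!}=e^{o(k\log k)}.
$$

By (4), (5) and the definition of $k_n$,

$$
|L(a_j)|\le C\epsilon\,e^{\tau a_k^2/4+Ca_k}\le\exp\{-(1-\gamma+o(1))k\log k\}.
$$

So $D=\varphi L$ obeys a bound of the same form at $z$. Cauchy's estimate and integration give $\omega(\epsilon)\le\exp\{-(1-\gamma+o(1))k_n\log k_n\}$.

*Lower bound.* Fix $\eta>0$ and let $k=\lceil(1+\eta)k_n\rceil$. Apply Lemma 2 with

$$
\Lambda=\{\tau(a_j-x_0):1\le j\le k\},\qquad s=M/2,\qquad A=2(k+1)/M.
$$

The pair in (7) has $D(a_j)=0$ for $j\le k$, and

$$
\|f_P-f_Q\|_1\ge|D(x_0)|\ge\exp\{-(1-\gamma+o(1))k\log k\}.
$$

Here $L_k=0$. By (12) and Cauchy's estimate, $|D'(x)|\le\varphi(x)C^kx^ke^{Cx}/k!$ for $x\ge a_k$. Use $f_P\ge\varphi/2$ and Cauchy-Schwarz within cells. For every fixed $\zeta\in(0,1)$,

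$$
H^2\le2\int_{a_k}^\infty\frac{D'^2}\varphi\le\frac{C^k}{(k!)^2}\,e^{-(1-\zeta)\tau a_k^2/2}\int_0^\infty x^{2k}e^{Cx-\zeta\tau x^2/2}dx\le\exp\Big\{-k\log k-(1-\zeta)\frac{\tau a_k^2}2+O(k)\Big\}.
$$

Both $k\log k$ and $a_k^2$ exceed their values at $k_n+1$ by a factor of at least $1+\eta-o(1)$. Also $2(1-\gamma)\le1$. Choose $\zeta$ with $(1-\zeta)(1+\eta)>1$. Maximality of $k_n$ then gives $H^2\le1/n$ for large $n$. Apply Theorem 2 and let $\eta\to0$. $\square$

*Proof of Corollary 2.* Under the prior, the conditional law of $\tau$ given $y^*=x$ concentrates at $\tau_-$ as $x\to\infty$. Hence

$$
-f_{P_0}'(x)/f_{P_0}(x)=E\{\tau(x-\mu)\mid y^*=x\}\sim\tau_-x.
$$

By l'Hôpital's rule, the hazard function of $f_{P_0}$ is also asymptotic to $\tau_-x$. Integrating it and using (2) gives

$$
a_j^2\sim\frac2{\tau_-}\log\frac1{\bar q_j},\qquad a_{j+1}^2-a_j^2\sim\frac2{\tau_-}\log\frac{\bar q_j}{\bar q_{j+1}}.
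$$

Part (a) follows from Theorem 1.

For a CMP guess, $a_{j+1}^2-a_j^2\sim b\log j$ and $a_j^2\sim bj\log j$, where $b=2\nu/\tau_-$. With known scale, Theorem 4 applies with $\gamma=1/2$, and $(1+\nu)k_n\log k_n\sim\log n$. This gives the first rate in (b).

With free scale, for fixed $\vartheta\in(0,1)$,

$$
\sum_{a_j^2\le T}\frac1{a_j^2+T^\vartheta}\longrightarrow\frac1b\log\frac1\vartheta\qquad(T\to\infty).
$$

Indeed, the terms with $a_j^2\le T^\vartheta$ contribute $O(1/\log T)$, and the others are compared with $\sum1/(bj\log j)$. Thus $A_s(T)=T^{\exp(-bs)+o(1)}$. Let $s_1\uparrow s_*$ and $s_2\downarrow s_*$ in Theorem 3, and note that $e^{-bs_*}=\theta$.

For a negative binomial guess, $a_{j+1}^2-a_j^2$ has a finite positive limit. With known scale, Theorem 4 applies with $\gamma=1/2$ and $k_n\log k_n\sim\log n$. With free scale, Corollary 1 applies. $\square$

*Proof of Theorem 5.* Suppose that the series converges in some coordinate. Take the pair from Theorem 1 in that coordinate, and independent $N(0,\tau_-^{-1})$ variables in the others. This gives two latent densities with the same count distribution.

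Conversely, suppose that all the series diverge. Let $e$ be the difference of two latent densities with the same count distribution. We show by induction on $l$ that

$$
\int_{I_{l+1}\times\cdots\times I_d}e(x_1,\ldots,x_l,u)\,du=0
$$

for all real $x_1,\ldots,x_l$ and all bounded cells $I_{l+1},\ldots,I_d$. The case $l=0$ is the hypothesis.

For the induction step, regard this integral as a function of $x_l$ alone. Condition each kernel on the other coordinates, which range over a bounded set. The function is then a finite signed mixture of univariate normal densities. Their means are bounded, and their precisions $(\Sigma^{-1})_{ll}$ lie in $[\tau_-,\tau_+]$.

By the induction hypothesis, this function integrates to zero over each bounded cell of coordinate $l$. Its upper tail integral therefore vanishes at every $a_{l,j}$ with $j\ge1$. The sufficiency argument of Theorem 1 uses (3) only for $\operatorname{Re}z\ge0$, so it applies and shows that the function is zero. The case $l=d$ gives $e=0$. $\square$
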